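\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\Sc}{\mathcal S}
\newcommand{\R}{\mathcal R}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\sign}{sign}

\title{A Quasi-Polynomial Barrier for Distributed Lion\\ with Fixed, Shared Momentum Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Distributed Lion, each of $N$ workers sends the sign of its local momentum, and a server averages these signs or takes their majority. We ask how well \emph{any} server can do with the same messages in $T$ rounds. Suppose the workers share fixed coefficients $\beta_1,\beta_2\in(1/2,1)$, the objective is smooth with bounded gradient on Lion's constraint box, and the noise is additive with bounded variance and a law known to the server. For $N$ at most polynomial in $T$, we prove that the optimal worst-case KKT score is
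\[
\exp\Big(-(1+o(1))\sqrt{\log(NT)/\gamma(\beta_2)}\Big),
\]
where $\gamma(\beta_2)>0$ measures how many powers of $\beta_2$ are needed to approximate a real number. Hence no aggregation rule has a polynomial rate, whereas Lion on averaged gradients attains $O(T^{-1/2}+N^{-1/2})$. The lower bound uses linear objectives and two-point noise. For almost all coefficients, including the defaults, polynomial rates remain impossible under the bias-correction assumption of the original analysis when the noise law is unknown. Finally, if each worker receives its own $\beta_1\in[\beta_2,1)$, a vote calibrated to the known noise law attains $\tilde O((NT)^{-1/4}+T^{-1/2}+N^{-1})$, and the last term is necessary up to a factor $(NT)^{o(1)}$.
\end{abstract}

\section{Introduction}

Synchronizing gradients is a major cost of training large models. Distributed Lion \citep{liu2024} reduces this cost to one bit per parameter by running the Lion optimizer \citep{chen2023} separately on every worker. Given a stochastic gradient $g_{i,t}$, and starting from $m_{i,0}=0$, worker $i$ computes
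\begin{equation}\label{eq:lion}
\begin{aligned}
\tilde m_{i,t}&=\beta_1m_{i,t}+(1-\beta_1)g_{i,t},\qquad V_{i,t}=\sign(\tilde m_{i,t}),\\
m_{i,t+1}&=\beta_2m_{i,t}+(1-\beta_2)g_{i,t},
\end{aligned}
\end{equation}
and sends only the \emph{vote} $V_{i,t}$. The default coefficients are $(\beta_1,\beta_2)=(0.9,0.99)$.

\citet{liu2024} study two ways to combine the votes, and measure progress by a KKT score. With fixed coefficients and a tuned step size, their bound for Global Lion, which averages full-precision gradients, is $O(T^{-1/2}+N^{-1/2})$. Their bound for averaged votes has a floor that does not decrease with $N$. Their bound for majority vote has the same form as the global one, but it contains instance-dependent factors and needs a bias-correction assumption. This leaves open whether a better analysis, or a better aggregation rule, can recover the global rate.

We show that neither can, and we determine what the best rule achieves (Table~\ref{tab:rates}). The loss occurs before aggregation: under suitable noise, almost no vote depends on the gradient. Our contributions are as follows.

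\begin{table}[t]
\centering\small
\renewcommand\arraystretch{1.35}
\begin{tabular}{lll}
\toprule
Messages & Coefficients ($\beta_2$ fixed) & Worst-case KKT score\\
\midrule
Gradients \citep{liu2024} & shared, fixed, $\beta_1<\beta_2$ & $O(T^{-1/2}+N^{-1/2})$\\
\midrule
Votes, any server & shared, fixed, $\beta_1<1/2$ & $\Omega(1)$\\
Votes, best server & shared, fixed, in $(1/2,1)$ & $\exp\big(-(1+o(1))\sqrt{\log(NT)/\gamma(\beta_2)}\big)$\\
Votes, any server & $K$ distinct pairs & at least $K^{-1}(NT)^{-o(1)}$\\
Votes, calibrated vote & $\beta_1^i=1-(1-\beta_2)i/N$ & $\tilde O((NT)^{-1/4}+T^{-1/2}+N^{-1})$\\
\bottomrule
\end{tabular}
\caption{Rates under Assumptions~\ref{ass:f} and~\ref{ass:noise}, for $N$ at most polynomial in $T$. The last four rows are proved here. In those rows the server knows the noise law.}
\label{tab:rates}
\end{table}

\begin{itemize}
\item For fixed shared coefficients in $(1/2,1)$ and known additive noise, accuracy $\varepsilon$ requires $\exp((\gamma(\beta_2)+o(1))\log^2(1/\varepsilon))$ votes per coordinate in the worst case, and this many suffice (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The lower bound allows the server unlimited memory, computation and downlink bandwidth.
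\item For almost all fixed shared coefficients, including the defaults, the bias-correction assumption does not restore a polynomial rate when the noise law is unknown (Theorem~\ref{thm:bias}).
\item A footnote to the algorithm of \citet{liu2024} permits the coefficients to differ between workers. For known additive noise, we show that this option turns the rate into a polynomial one. We also show that this takes polynomially many distinct pairs, unless some $\beta_2$ is polynomially close to one (Theorems~\ref{thm:stag} and~\ref{thm:few}).
\end{itemize}

\section{Related Work}

We review earlier results on sign methods, and then the sources of our tools.

\paragraph{Guarantees for Sign Methods}
\citet{bernstein2018} obtain variance reduction for majority vote under unimodal symmetric noise. \citet{chen2024} interpret Lion as a method for box-constrained optimization. \citet{dong2024} and \citet{jiang2025lion} prove $O(T^{-1/4})$ rates for Lion with coefficients that tend to one polynomially fast. Another line of work randomizes the workers' signs \citep{chen2020,jin2020}. In particular, \citet{jiang2025sign} obtain $O(T^{-1/4})$ with fixed momentum, randomized signs and bounded stochastic gradients. Our lower bounds concern the deterministic messages~\eqref{eq:lion}, so they are consistent with both lines.

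\paragraph{Lower Bounds for Sign Methods}
\citet{karimireddy2019} give examples on which signSGD fails to converge. The closest recent results are an error floor for a variance-reduced majority-vote method on heterogeneous data \citep{jiang2026} and a tight polynomial lower bound for signSGD with momentum \citep{tao2026}. Each of these fixes the update rule. To our knowledge, there is no earlier bound for arbitrary uses of Lion's votes beyond those that hold for all stochastic gradient methods, such as the polynomial bound of \citet{arjevani2023}.

\paragraph{One-Bit Estimation and Non-Integer Bases}
Comparing a frequency of signs with its value under a known noise law, and giving different thresholds to different sensors, are standard in one-bit estimation \citep{ribeiro2006,kipnis2022}. Our upper bounds adapt both ideas. Greedy expansions in non-integer bases go back to \citet{renyi1957}. \citet{baker2017} uses digit frequencies of such expansions to bound the mass of small intervals under biased Bernoulli convolutions. We use the same link, with a bias that changes with the scale, and extend the estimate to all noise laws of bounded variance.

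\section{The Aggregation Problem}

We first define the class of servers, and then describe the one used in our upper bounds.

\subsection{Distributed Training with an Arbitrary Server}

Let $\lambda>0$ be the weight decay. Following \citet{liu2024}, the feasible set and the KKT score are
\[
\F=\{x\in\mathbb R^d:\|\lambda x\|_\infty\le1\},\qquad
\Sc(x)=\langle\nabla f(x),\,\sign(\nabla f(x))+\lambda x\rangle .
\]
The score is nonnegative on $\F$ and vanishes exactly at the KKT points of $\min_{\F}f$.

In each round $t=0,\dots,T-1$, a \emph{server} chooses a point $x_{i,t}\in\mathbb R^d$ for each worker $i$. The worker draws a stochastic gradient at that point, applies~\eqref{eq:lion} and returns $V_{i,t}$. At the end the server outputs $\hat x\in\F$. All of its choices may be arbitrary randomized functions of the votes received so far. Averaging and majority vote are special cases, and outputting a uniformly random iterate gives the criterion of \citet{liu2024}.

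\paragraph{Notation.}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\sign(0)=0$ and $\Lambda=\log(NT)$. We assume $NT\ge3$. Unrolling~\eqref{eq:lion} gives
\begin{equation}\label{eq:w}
\tilde m_{i,t}=\sum_{j=0}^tw_jg_{i,t-j},\qquad w_0=1-\beta_1,\qquad w_j=\beta_1(1-\beta_2)\beta_2^{j-1}\quad(j\ge1).
\end{equation}
We call $j$ the \emph{lag} and put $W_t=\sum_{j\le t}w_j=1-\beta_1\beta_2^t$. A superscript $i$ marks the coefficients and weights of worker $i$ when they are not shared.

\subsection{Calibrated Vote}

Let $\xi_0,\xi_1,\dots$ be i.i.d.\ real variables with mean zero and variance at most one, and let $Z^i=\sum_{j\ge0}w_j^i\xi_j$. For a resolution $u>0$, define
\begin{equation}\label{eq:Q}
p=\frac1N\sum_{i=1}^N\PP(|Z^i|\le u),\qquad
p_\pm=\frac1N\sum_{i=1}^N\PP(\pm Z^i>u),\qquad
Q(u)=\sup\frac{p+\min\{p_+,p_-\}}{p^2},
\end{equation}
where the supremum is over all such laws. For each law the ratio is nonincreasing in $u$. Algorithm~\ref{alg} replaces the majority threshold $1/2$ by $p_++p/2$. The constant $C_*$ is fixed in Appendix~\ref{app:vote}.

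\begin{algorithm}[t]
\caption{Calibrated Vote}\label{alg}
\begin{algorithmic}
\STATE \textbf{Inputs:} resolution $u\in(0,1/2]$, the gradient noise law and its scale $\sigma$, and a point $x\in\F$.
\STATE \textbf{Initialization:} $n_1=\lceil u^{-2}\rceil$, $n_2=\lceil10\,Q(u)\log(1/u)/N\rceil$, $n_3=\lceil C_*\Lambda\rceil$, $\epsilon=u/\lambda$. For each coordinate, compute $p$ and $p_+$ from that coordinate's noise divided by $\sigma$.
\FOR{each of $n_1$ stages}
\STATE \textbf{Worker-side:} run~\eqref{eq:lion} at the point $x$ for $n_2n_3$ rounds.
\STATE \textbf{Server-side:} read every $n_3$-th vote of each worker. In each coordinate, set $\Delta=1$ if the fraction of positive votes read exceeds $p_++p/2$, and $\Delta=-1$ otherwise.
\STATE Broadcast $\Delta$ and update $x\leftarrow x-\epsilon(\Delta+\lambda x)$.
\ENDFOR
\STATE \textbf{Output:} the point queried in a uniformly random stage.
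\end{algorithmic}
\end{algorithm}

\paragraph{Communication Cost}
The workers send the same messages as in Distributed Lion. The server needs only vote counts, and it returns one bit per coordinate in each stage.

\section{Theoretical Analysis}

We first introduce the constant $\gamma$ and explain its role. We then state the results for shared and for individual coefficients. All proofs are in Appendix~\ref{app}.

\subsection{Lion as an Expansion in a Non-Integer Base}

Fix $\beta\in(1/2,1)$. A \emph{$k$-sum} is a sum of at most $k$ distinct integer powers of $\beta$. For $\delta\in(0,1)$, let $\kappa(\delta)$ be the least $k$ such that every interval $[(1-\delta)y,y]$ with $y>0$ contains a $k$-sum. Let $h(z)=-z\log z-(1-z)\log(1-z)$ on $[0,1/2]$.

\begin{pro}\label{pro:gamma}
The following limit exists and equals the infimum:
\[
\gamma(\beta):=\lim_{\delta\to0}\frac{\kappa(\delta)}{\log(1/\delta)}=\inf_{0<\delta<1}\frac{\kappa(\delta)}{\log(1/\delta)}.
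\]
Moreover,
\[
0<\frac{h^{-1}(\log(1/\beta))}{\log(1/\beta)}\le\gamma(\beta)\le\frac1{\log(1/(1-\beta))}.
\]
\end{pro}

The ratio of the two bounds tends to one as $\beta\to1$. At the default value they give $0.13<\gamma(0.99)<0.22$.

Here is the idea behind our results. Let the noise be slightly negative, except for jumps that occur with probability $q$. By~\eqref{eq:w}, a vote then compares a sum of weights, one for each past jump, with a threshold close to $q$. At unit variance, a gradient of size $u=\sqrt q\,\delta$ moves this threshold by a relative amount $\delta$. For a badly placed $q$, the sum can only come this close to the threshold if about $\gamma\log(1/\delta)$ jumps occur in a short window. With $q=\delta^2=u$, that has probability about $\exp(-\frac\gamma2\log^2(1/u))$. The server cannot tell which votes were affected, so the number of votes it needs is the inverse \emph{square} of this probability.

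\subsection{Limits on Convergence}

Fix $d\ge1$, $L,\lambda,\sigma>0$ and $G\ge\sigma$. We use the following assumptions.

\begin{ass}[Smooth Objective]\label{ass:f}
The function $f$ is $L$-smooth, and $\|\nabla f\|\le G$ on $\F$.
\end{ass}

\begin{ass}[Additive Noise]\label{ass:noise}
We have $g_{i,t}=\nabla f(x_{i,t})+\xi_{i,t}$, where the $\xi_{i,t}$ are i.i.d.\ with a law $P$ such that $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$.
\end{ass}

\begin{ass}[Bias Correction]\label{ass:bias}
For all $i$ and $t$, in every coordinate, $\E\tilde m_{i,t}$ and $\E\sign(\tilde m_{i,t})$ are nonzero and have the same sign.
\end{ass}

Each of these implies the corresponding assumption of \citet{liu2024}, so our lower bounds apply to their problem class. Assumption~\ref{ass:bias} appears only in Theorem~\ref{thm:bias}. Under the first two assumptions, define
\[
\R(N,T)=\sup_P\ \inf_{\text{server}}\ \sup_f\ \E\,\Sc(\hat x).
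\]
The server may depend on $P$. This strengthens the lower bounds and restricts the upper bounds. Constants in the upper bounds may depend on $d,L,G,\lambda,\sigma$ and the shared coefficients.

\paragraph{Shared Coefficients}
Our main result is the following pair of bounds.

\begin{thm}[Any Server]\label{thm:lower}
Let all workers use $\beta_1\in(0,1)$ and $\beta_2\in(1/2,1)$. There is $c=c(\beta_1,\beta_2)>0$ such that, for all $N$ and $T$,
\[
\R(N,T)\ge c\,\sigma\sqrt d\,\exp\Big(-\sqrt{\log(NT)/\gamma(\beta_2)}\Big).
\]
If $\beta_1<1/2$, then also $\R(N,T)\ge(1-2\beta_1)\sigma\sqrt d/4$. Both bounds hold for linear objectives and noise with independent two-valued coordinates.
\end{thm}

\begin{thm}[Calibrated Vote]\label{thm:upper}
Let all workers use $\beta_1,\beta_2\in(1/2,1)$. For every $\gamma'>\gamma(\beta_2)$ there is $C$ such that, for all $N$ and $T$,
\[
\R(N,T)\le C\exp\Big(-\sqrt{\log(NT)/\gamma'}\Big)+C\sqrt{\log(NT)/T}.
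\]
\end{thm}

Consequently, for fixed $\beta_1,\beta_2\in(1/2,1)$, if $T\to\infty$ and $\log N=o(\log^2T)$, then
\[
\log\frac1{\R(N,T)}=(1+o(1))\sqrt{\frac{\log(NT)}{\gamma(\beta_2)}}.
\]
Thus $\beta_1$ has a threshold at $1/2$. Below it the error does not vanish, and above it the leading term does not depend on $\beta_1$.

The instances in Theorem~\ref{thm:lower} need not satisfy Assumption~\ref{ass:bias}, so we treat that assumption separately. Call $(\beta_1,\beta_2)\in(0,1)^2$ \emph{non-resonant} if no nontrivial finite combination of the weights $w_j$ with coefficients in $\{-1,0,1\}$ is zero.

\begin{thm}[Bias Correction]\label{thm:bias}
Almost every pair is non-resonant, and so is $(0.9,0.99)$. Let all workers use a non-resonant pair, and let $k\ge1$ be an integer. There is $c=c(\beta_1,\beta_2,k)>0$ with the following property. For all $N,T$ and every server, there are a linear objective and a bounded noise law satisfying Assumptions~\ref{ass:f}--\ref{ass:bias} such that
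\[
\E\,\Sc(\hat x)\ge c\,\sigma\sqrt d\,(NT)^{-1/(2k)}.
\]
\end{thm}

In this theorem the server is not told the noise law. The majority-vote bound of \citet{liu2024} contains two instance-dependent factors, called $\rho$ and $D$ there, so Theorem~\ref{thm:bias} does not contradict it. The theorem shows that these factors cannot both be removed, even if one changes the server and accepts an arbitrarily small power of $NT$.

\paragraph{Individual Coefficients}
If $\beta_1^i=1-(1-\beta_2)i/N$, then $\tilde m_{i,t}=m_{i,t}+\frac iN(m_{i,t+1}-m_{i,t})$. The workers therefore read their linearly interpolated momenta at staggered times. A continuous path cannot jump over a neighborhood of zero, and this removes the obstruction.

\begin{thm}[Staggered Coefficients]\label{thm:stag}
Fix a shared $\beta_2\in(0,1)$, and let $\beta_1^i=1-(1-\beta_2)i/N$ for $i=1,\dots,N$. There is $C$ such that, for all $N$ and $T$,
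\[
\R(N,T)\le C\left(\frac{\Lambda^{3/2}}{(NT)^{1/4}}+\sqrt{\frac\Lambda T}+\frac\Lambda N\right).
\]
\end{thm}

Since $(NT)^{-1/4}\le N^{-1/2}+T^{-1/2}$, this recovers the bound for Global Lion up to logarithms. The next result shows that a few distinct pairs would not be enough.

\begin{thm}[Number of Distinct Pairs]\label{thm:few}
Let the workers use $K$ distinct pairs $(\beta_1^i,\beta_2^i)\in(0,1)\times(0,\bar\beta]$, where $\bar\beta<1$. The pairs, $K$ and $\bar\beta$ may depend on $N$ and $T$. If $NT\to\infty$ and $1/(1-\bar\beta)=(NT)^{o(1)}$, then
\[
\R(N,T)\ge\sigma\sqrt d\,K^{-1}(NT)^{-o(1)}.
\]
\end{thm}

Since $K\le N$, the term $1/N$ in Theorem~\ref{thm:stag} is necessary up to a factor $(NT)^{o(1)}$. The case $K=1$ shows that shared coefficients can give a polynomial rate only if $1-\beta_2$ is polynomially small.

\section{Conclusion and Future Work}

For fixed shared coefficients in $(1/2,1)$ and known additive noise, the worst-case number of Lion votes needed for a given accuracy is quasi-polynomial, and we identified the constant in its exponent. A polynomial guarantee requires a change on the workers' side or a smaller class of noise laws. Staggering $\beta_1$ is one such change, and it costs no bandwidth.

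The results have limitations. They are asymptotic and worst-case, and the hard noise is discrete and chosen for the given $N$, $T$ and coefficients. They therefore do not conflict with the good empirical performance of Distributed Lion. Our upper bounds need a known noise law, and the optimal rate for an unknown law remains open. Theorem~\ref{thm:upper} does not cover $\beta_1=1/2$. Finally, Theorem~\ref{thm:stag} uses $\beta_1^i\ge\beta_2$. The original algorithm permits this, but its analysis assumes $\beta_1<\beta_2$, and we do not know whether the same rate is possible in that range.

\section{Broader Impact}

This work is theoretical, and we foresee no specific societal consequences.

\appendix
\section{Appendix: Proofs}\label{app}

The proofs are grouped as follows:
\begin{itemize}
\item the constant $\gamma$ (Section~\ref{app:gamma});
\item lower bounds: any server, bias correction, and the number of distinct pairs (Section~\ref{app:lower});
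\item upper bounds: the calibrated vote, shared coefficients, and staggered coefficients (Section~\ref{app:upper}).
\end{itemize}
We write $\beta=\beta_2$, $\gamma=\gamma(\beta)$ and $s=\sigma/\sqrt d$. Positive constants $c$ and $C$ may change from line to line.

\subsection{The Constant \texorpdfstring{$\gamma$}{gamma}}\label{app:gamma}

Let $\beta\in(1/2,1)$ and $\alpha=1/\beta-1<1$. Consider subtracting a power $\tau\le\rho$ of $\beta$ from a remainder $\rho>0$. The step is \emph{greedy} if $\tau$ is the largest such power, that is, if $\tau>\beta\rho$. A greedy step leaves less than $(1-\beta)\rho$ and less than $\alpha\tau$. Any other step leaves at least $(1-\beta)\rho$.

\begin{proof}[Proof of Proposition~\ref{pro:gamma}]
Successive greedy steps use distinct powers, because $\alpha<1$. Hence $\kappa(\delta)\le\lceil\log(1/\delta)/\log(1/(1-\beta))\rceil$.

Next take $z$ from Lemma~\ref{lem:greedy} below. The remainder $y-z$ is smaller than every term of $z$, so approximating it from below uses only new powers. Thus $\kappa(\delta\delta')\le\kappa(\delta)+\kappa(\delta')$. The function $x\mapsto\kappa(e^{-x})$ is nondecreasing and subadditive. By Fekete's lemma, the limit exists and equals the infimum.

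For the lower bound, let $b=\log(1/\beta)<\log2$. There are $n=\log(1/\delta)/b+O(1)$ powers in $[\delta,2]$, and the smaller powers total at most $\delta/(1-\beta)$. So every $y\in[1,2]$ is within $C\delta$ of a sum of at most $\kappa(\delta)$ of these $n$ powers. The number of such sums is at most $\exp(nh(\min\{\kappa(\delta)/n,1/2\}))$, and it must be at least $c/\delta$. Letting $\delta\to0$ gives $h(\min\{\gamma b,1/2\})\ge b$.
\end{proof}

\begin{lem}\label{lem:greedy}
For $y>0$ and $\delta\in(0,1)$, there is a $\kappa(\delta)$-sum $z\in[(1-\delta)y,y]$ whose smallest term $\tau$ satisfies $y-z<\alpha\tau$ and $\tau>\beta\delta y$.
\end{lem}

\begin{proof}
Take a sum in the interval with the fewest terms, and subtract its terms from $y$ in decreasing order. Replace the steps after the last greedy one (all steps, if none is greedy) by greedy steps, stopping if the remainder reaches zero. The terms stay distinct, their number does not grow, and the final remainder does not grow. The last step is now greedy, so $y-z<\alpha\tau$. By minimality, the remainder before that step exceeds $\delta y$, so $\tau>\beta\delta y$.
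\end{proof}

\subsection{Lower Bounds}\label{app:lower}

All lower bounds use the following form of Assouad's argument. For $\mathbf v\in\{\pm1\}^d$ and $0<\theta\le s$, let $f_{\mathbf v}(x)=\theta\langle\mathbf v,x\rangle$. These functions satisfy Assumption~\ref{ass:f}, and $\Sc(x)=\theta\sum_l(1+v_l\lambda x_l)$. In our instances the gradient coordinates are independent, and the law of coordinate $l$ depends only on $v_l$. The votes do not depend on the query points.

Suppose that the two laws of the $NT$ votes in one coordinate, for $v_l=1$ and $v_l=-1$, are within total variation distance $1/2$. Draw $\mathbf v$ uniformly. Since $|\lambda\hat x_l|\le1$, we get $\E[v_l\lambda\hat x_l]\ge-1/2$. Hence, for every server, some $\mathbf v$ satisfies
\begin{equation}\label{eq:assouad}
\E\,\Sc(\hat x)\ge\theta d/2.
\end{equation}
From now on we consider one coordinate, with gradient $v\theta$ and $v\in\{\pm1\}$.

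\subsubsection{Any Server}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For the second claim, let the noise be uniform on $\{\pm s\}$ and let $\theta=(1-2\beta_1)s/2$. The current noise contributes $(1-\beta_1)s$ in absolute value to $\tilde m_{i,t}$. All other terms together contribute at most $\beta_1s+\theta<(1-\beta_1)s$. So each vote is the sign of the current noise, and~\eqref{eq:assouad} applies.

We now prove the first claim. Constants depend only on $\beta_1$ and $\beta_2$, and $\delta>0$ is taken small enough in terms of them.

\medskip\noindent\textbf{Step 1: the instance.}
Let $k=\kappa(4\delta)-1$. By Proposition~\ref{pro:gamma}, $k\ge\gamma\log(1/\delta)-C$. Some interval $[(1-4\delta)y,y]$ contains no $k$-sum, and the same is true after multiplying it by any power of $\beta$. Choose $j\in\mathbb Z$ so that $q=w_1\beta^j(1-2\delta)y$ lies in $(\beta\delta^2,\delta^2]$. Then
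\begin{equation}\label{eq:gap}
\text{no sum of at most $k$ of the weights $w_1,w_2,\dots$ lies in }[q(1-2\delta),\,q(1+2\delta)].
\end{equation}

Consider one worker. Let $B_0,\dots,B_{T-1}$ be i.i.d.\ Bernoulli$(q)$, and put $B_t=0$ for $t<0$. Call $t$ a \emph{jump} if $B_t=1$. The noise is $s(B_t-q)/\sqrt q$, which has variance at most $s^2$. Let $\theta=s\sqrt q\,\delta'$ with $\delta'\in[\delta/2,\delta]$. The vote at time $t$ is the sign of
\begin{equation}\label{eq:vote}
A_t-q(1-v\delta')W_t,\qquad\text{where }A_t=\sum_{j\ge0}w_jB_{t-j}.
\end{equation}
We choose $\delta'$ outside a finite set, so that this quantity is never zero.

\medskip\noindent\textbf{Step 2: critical times.}
Put $\omega=\beta^{-1/3}$. Let $r$ be the least $j\ge1$ with $w_j\le\omega q$, and let $n$ be the least integer with $\beta_1\beta^{r+n}\le q\delta/2$. Then $\beta^r=\Theta(\delta^2)$ and $\beta^n=\Theta(\delta)$. So $1\le n<r$, and $w_j>\omega q$ for all $0\le j<r$. Define
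\[
\hat A_t=\sum_{j=0}^{r+n}w_jB_{t-j}.
\]
Label $t\in\{0,\dots,T-1\}$ \emph{high} if $\hat A_t>\omega q$, \emph{low} if $\hat A_t<q/\omega$, and \emph{critical} otherwise. A jump at a lag smaller than $r$ makes a time high.

For $t\ge r$, the quantity~\eqref{eq:vote} differs from $\hat A_t-q$ by at most
\begin{equation}\label{eq:err}
q\delta/2+q\delta+2q\beta^r<2q\delta.
\end{equation}
For $t<r$, either $t$ is high or $A_t=0$. In all cases, and for both values of $v$, the vote is $+1$ at high times and $-1$ at low times.

\medskip\noindent\textbf{Step 3: hidden blocks.}
Let $t$ be critical. There is no jump in $(t-r,t]$, and there is at least one in $[t-r-n,t-r]$. Let $b=b(t)$ be the earliest jump in the latter interval. The \emph{block} of $t$ is the set of times $H(t)=(b,t-r]$, which has at most $n$ elements. Every time $t'\ne t$ falls under one of the following cases.
\begin{itemize}
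\item If $t'\le b$, then $\hat A_{t'}$ does not involve $H(t)$.
\item If $b<t'<b+r$, then $t'$ is high because of the jump at $b$.
\item If $b+r\le t'<t$, then $t'\ge t-n>t-r$. Every jump counted in $\hat A_t$ has a positive and smaller lag at $t'$. So $\hat A_{t'}\ge\hat A_t/\beta\ge\omega^2q$, and $t'$ is high.
\item If $t<t'\le t+r$, then $t'$ is high when $(t,t']$ contains a jump. Otherwise $\hat A_{t'}\le\beta\hat A_t\le q/\omega^2$, and $t'$ is low.
\item If $t'>t+r$, then $t'-r-n>t-r$, so $\hat A_{t'}$ does not involve $H(t)$.
\end{itemize}
It follows that the window $[t'-r-n,t']$ of any other critical time $t'$ is disjoint from $H(t)$. It also follows that changing the bits in $H(t)$, in any way that keeps $t$ critical, changes no label and no value $b(t')$.

Let $\G$ consist of all labels, the values $b(t)$ at critical times, and all bits outside the blocks. By the previous paragraph, the bit sequences consistent with a given value of $\G$ form a product set, with one factor for each block. So, given $\G$, the blocks are independent, and block $H(t)$ consists of i.i.d.\ Bernoulli$(q)$ bits conditioned on $t$ being critical. The law of $\G$ does not depend on $v$.

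\medskip\noindent\textbf{Step 4: information in one vote.}
Fix $\G$ and a critical time $t$, and condition also on the earlier votes. Those votes are functions of $\G$ and the earlier blocks, so this does not change the law of block $H(t)$. Let $\pi_v$ be the conditional probability that the vote at time $t$ is $+1$.

If the block contains fewer than $k$ jumps, then $\hat A_t$ is a sum of at most $k$ weights. By~\eqref{eq:gap} and~\eqref{eq:err}, the vote is then $\sign(\hat A_t-q)$ for both values of $v$. In particular, $\pi_1=\pi_{-1}$ if $|H(t)|<k$.

Now let $|H(t)|\ge k$. Fix a constant $\mu>0$ such that
\[
[\omega^{1/2}-\mu,\,\omega^{1/2}+\mu]\subset(1,\omega)
\quad\text{and}\quad
[\omega^{-1/2}-\mu,\,\omega^{-1/2}+\mu]\subset(1/\omega,1).
\]
Fix an integer constant $C_0$ such that $\sum_{j\ge r+C_0-1}w_j\le\mu q$. For small $\delta$ we have $k\ge C_0$, so the lags $r,\dots,r+C_0-1$ belong to the block.

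Start from $z=q\omega^{\pm1/2}$, which is less than $w_r/\beta$. Go through these lags in order, and subtract $w_j$ whenever it fits. Since $\alpha<1$, the remainder after lag $j$ is less than $w_j$. Set the $C_0$ bits according to the weights used. Then $|\hat A_t-z|\le\mu q$, whatever the other bits of the block are. So $t$ is critical, and by~\eqref{eq:err} the vote is $\pm1$, respectively, for both values of $v$.

Each of these two patterns has unconditional probability at least $q^{C_0}$. Therefore $q^{C_0}\le\pi_v\le1-q^{C_0}$, and the event on which the block is conditioned has probability at least $q^{C_0}$. The unconditional probability of $k$ or more jumps in the block is at most $2^nq^k$. Thus $|\pi_1-\pi_{-1}|\le2^nq^{k-C_0}$, and the Kullback--Leibler divergence between the two conditional laws is at most
\[
\frac{(\pi_1-\pi_{-1})^2}{\pi_{-1}(1-\pi_{-1})}\le4^nq^{2k-4C_0}.
\]

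\medskip\noindent\textbf{Step 5: conclusion.}
Revealing $\G$ can only increase the divergence, and the workers are independent. Put $\ell=\log(1/\delta^2)$, so that $\log(1/q)\ge\ell$, $2k\ge\gamma\ell-C$ and $n\le C\ell$. By the chain rule, the divergence between the two laws of all $NT$ votes is at most
\[
NT\,4^nq^{2k-4C_0}\le NT\exp(-\gamma\ell^2+C\ell).
\]
Take $\ell=\sqrt{\Lambda/\gamma}+C_1$ with a large constant $C_1$. Then $\delta$ is small enough for the steps above, and the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Since $\theta\ge\frac12\sqrt\beta\,se^{-\ell}$, the claim follows from~\eqref{eq:assouad}.
\end{proof}

\subsubsection{Bias Correction}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Each nontrivial combination of weights is a nonzero polynomial in $(\beta_1,\beta_2)$, so the resonant pairs form a null set. For $(0.9,0.99)$, dividing a relation $\sum_je_jw_j=0$ by $w_1$ gives
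\[
\tfrac{100}9e_0+\sum_{j\ge1}e_j(0.99)^{j-1}=0.
\]
The sum is a terminating decimal, so $e_0=0$. By the rational root theorem, all other $e_j$ vanish too.

Now fix a non-resonant pair, take $n$ from Lemma~\ref{lem:sparse}, and set
\[
q=\min\{1/2,\,(2^{n+2}NT)^{-1/k}\},\qquad\iota=q/(4NT).
\]
For each worker, let the $E_t$ be i.i.d., equal to $v$ with probability $q/2+\iota$, to $-v$ with probability $q/2-\iota$, and to $0$ otherwise. Use the stochastic gradients
\[
g_t=\frac s{2\sqrt q}\Big(E_t+\frac vn|E_t|\Big).
\]
They satisfy $\E g_t^2\le s^2$ and $\E g_t=v\theta$, where $s\sqrt q/(2n)\le\theta\le s$. So Assumptions~\ref{ass:f} and~\ref{ass:noise} hold.

By symmetry it suffices to check Assumption~\ref{ass:bias} for $v=1$. We have $\E\tilde m_t=W_t\theta>0$. Couple $E_t\ge E_t^0$, where $E^0_t$ has the symmetric law with $\iota=0$. Then $\sign(\tilde m_t)\ge\sign(\sum_{j\le t}w_jE^0_{t-j})$, and the right side has mean zero. The inequality is strict when all earlier variables are zero, $E_t^0=-1$ and $E_t=1$. This event has positive probability, so $\E\sign(\tilde m_t)>0$.

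Finally, couple the two values of $v$ so that all $NT$ variables $E_t$ agree, except with probability at most $2\iota NT\le1/4$. Suppose they agree. By Lemma~\ref{lem:sparse}, a vote can depend on $v$ only if the most recent nonzero variable is preceded by at least $k$ more within $n$ steps. For each vote this has probability at most $2^nq^k\le1/(4NT)$. The total variation distance is therefore at most $1/2$, and~\eqref{eq:assouad} gives the claim.
\end{proof}

\begin{lem}\label{lem:sparse}
For a non-resonant pair and $k\ge1$, there is $n\ge2$ with the following property. Let $e\in\{-1,0,1\}^{\{0,1,\dots\}}$ have first nonzero index $j_0$ and fewer than $k$ nonzero entries in $(j_0,j_0+n]$. Then $|\sum_jw_je_j|>\frac1n\sum_jw_j|e_j|$.
\end{lem}

\begin{proof}
Otherwise there is a counterexample for every $n\ge2$. The weights are geometric from index $1$ on, so after a shift each counterexample has $j_0\le1$. A subsequence converges coordinatewise. Its limit $e$ is nonzero and has at most $k$ nonzero entries. By dominated convergence $\sum_jw_je_j=0$, which contradicts non-resonance.
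\end{proof}

\subsubsection{Number of Distinct Pairs}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Fix an integer $k\ge1$ and put
\[
n=\Big\lceil\frac{3\Lambda}{1-\bar\beta}\Big\rceil,\qquad
q_0=\frac{(2NT)^{-1/k}}{2(n+1)},\qquad U=K(n+2)^k,\qquad\eta=\frac{q_0}{8U}.
\]
Since $n=(NT)^{o(1)}$, we have $\eta=K^{-1}(NT)^{-1/k-o(1)}$. As $K\le N$, it follows that $\eta\ge(NT)^{-3}\ge\bar\beta^n$ for large $NT$.

Consider the numbers $\sum_{j\in J}w_j^i/W_t^i$, where $i$ is a worker, $0\le t\le n$, $J\subset\{0,\dots,t\}$ and $|J|<k$. There are at most $U$ of them. So some $q\in[q_0,2q_0]$ is at distance more than $2\eta$ from all of them.

Use the noise $s(B_t-q)/\sqrt q$ and $\theta=s\eta$. With $A_t$ as in~\eqref{eq:vote}, a vote is the sign of $A_t/W_t-q+v\eta\sqrt q$. For $t>n$, restricting both $A_t$ and $W_t$ to lags at most $n$ changes their ratio by at most $1-W_n\le\bar\beta^n\le\eta$. Hence, if there are fewer than $k$ jumps at lags $0,\dots,n$, then $|A_t/W_t-q|>\eta$ and the vote does not depend on $v$.

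For each vote, the opposite event has probability at most $((n+1)q)^k\le1/(2NT)$. By~\eqref{eq:assouad}, $\R(N,T)\ge\sigma\sqrt d\,\eta/2$. Since $k$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Upper Bounds}\label{app:upper}

Every point of $\F$ has $\Sc\le2G\sqrt d$. By enlarging $C$ in Theorems~\ref{thm:upper} and~\ref{thm:stag}, we may therefore assume that $NT$ is large and that the resolution $u$ chosen in their proofs is small.

\subsubsection{Calibrated Vote}\label{app:vote}

\begin{pro}\label{pro:vote}
Let the workers share $\beta_2\in(0,1)$ and use any $\beta_1^i\in(0,1)$. There is a constant $C\ge1$, independent of the $\beta_1^i$, such that the following holds. If $0<u\le1/2$,
\[
T\ge C\Lambda u^{-2}\qquad\text{and}\qquad NT\ge C\Lambda^2u^{-2}Q(u),
\]
then Algorithm~\ref{alg} uses at most $T$ rounds and achieves $\E\,\Sc(\hat x)\le Cu$ under Assumptions~\ref{ass:f} and~\ref{ass:noise}.
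\end{pro}

\begin{proof}
The first condition gives $\log(1/u)\le\Lambda$. Together the two conditions give $n_1n_2n_3\le T$, provided $C$ is large in terms of $C_*$. Each update is a convex combination of $x$ and $-\Delta/\lambda$, so the iterates stay in $\F$.

Consider a vote of worker $i$ that is read at time $t$. Its last $n_3$ gradients were taken at the current point $x$. Using fresh independent noise copies $\xi_j'$, define
\[
\sigma Z=\sum_{j<n_3}w_j^i\xi_{i,t-j}+\sum_{j\ge n_3}w_j^i\xi_j'.
\]
The vectors $Z$ of one stage are independent of each other and of $x$. We have $\tilde m_{i,t}=\nabla f(x)+\sigma Z+e$, where
\[
e=\beta_1^i\beta^{n_3-1}\big(m_{i,t-n_3+1}-\nabla f(x)\big)-\sum_{j\ge n_3}w_j^i\xi'_j,
\qquad \E\|e\|\le2(G+\sigma)\beta^{n_3-1}.
\]
By Markov's inequality and a union bound, we can fix $C_*$ so that, with probability at least $1-u$, every vote read has $\|e\|<u\sigma$.

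Fix a coordinate $l$ and work on this event. If $\partial_lf(x)\le-2u\sigma$, a positive vote requires $Z_l>u$. If $\partial_lf(x)\ge2u\sigma$, then $Z_l\ge-u$ forces a positive vote. The empirical frequencies of $\{Z_l>u\}$ and $\{Z_l\ge-u\}$ have means $p_+$ and $p_++p$. In both cases the indicators have average variance at most $p+\min\{p_+,p_-\}$. By Bernstein's inequality, the relevant frequency falls on the wrong side of $p_++p/2$ with probability at most
\[
\exp\Big(-\frac{Nn_2\,p^2}{10\,(p+\min\{p_+,p_-\})}\Big)\le u.
\]
Coordinates with $|\partial_lf(x)|<2u\sigma$ contribute at most $4u\sigma$ each to the next inner product. Therefore
\[
\E\langle\nabla f(x),\,\sign(\nabla f(x))-\Delta\rangle\le4d(\sigma+G)u.
\]

We finish with the descent step of \citet{liu2024}. The next point $x^+$ satisfies $\|x^+-x\|^2\le4\epsilon^2d$, so smoothness gives
\[
f(x^+)-f(x)\le-\epsilon\,\Sc(x)+\epsilon\langle\nabla f(x),\,\sign(\nabla f(x))-\Delta\rangle+2L\epsilon^2d.
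\]
The function $f$ varies by at most $2G\sqrt d/\lambda$ on $\F$. Summing over the stages yields
\[
\E\,\Sc(\hat x)\le\frac{2G\sqrt d}{\lambda\epsilon n_1}+4d(\sigma+G)u+2L\epsilon d\le Cu.\qedhere
\]
\end{proof}

\subsubsection{Shared Coefficients}

In this section $\beta_1,\beta_2\in(1/2,1)$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The ratio in~\eqref{eq:Q} is at most $p^{-2}$. So Lemma~\ref{lem:ball} gives $Q(u)\le\exp((\gamma+o(1))\log^2(1/u))$ as $u\to0$. Let $u_0=\exp(-\sqrt{\Lambda/\gamma'})$ and $u=\max\{u_0,C\sqrt{\Lambda/T}\}$. Then
\[
\Lambda^2u^{-2}Q(u)\le\Lambda^2u_0^{-2}Q(u_0)\le(NT)^{\gamma/\gamma'+o(1)}.
\]
Since $\gamma<\gamma'$, Proposition~\ref{pro:vote} applies for large $NT$.
\end{proof}

\begin{lem}[Small-Ball Probability]\label{lem:ball}
Let $\xi_0,\xi_1,\dots$ be i.i.d.\ real variables with mean zero and variance at most one. As $u\to0$, uniformly over their law,
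\[
\PP\Big(\Big|\sum_{j\ge0}w_j\xi_j\Big|\le u\Big)\ge\exp\Big(-\Big(\frac\gamma2+o(1)\Big)\log^2\frac1u\Big).
\]
\end{lem}

\begin{proof}
Fix $\gamma'>\gamma$ and take $\zeta$ from Lemma~\ref{lem:steer}. Put $\ell=\log(1/u)$ and $n=\lceil3\ell/\log(1/\beta)\rceil$, so that $\sum_{j>n}w_j\le u^3$. By Markov's inequality, $|\sum_{j>n}w_j\xi_j|\le u/2$ with probability at least $1/2$. By independence, it suffices to bound
\[
p_0=\PP\Big(\Big|\sum_{j\le n}w_j\xi_j\Big|\le u/2\Big)
\]
from below. If $\PP(|\xi|\le u/2)\ge1/8$, then $p_0\ge8^{-n-1}=e^{-O(\ell)}$ and we are done. Assume the contrary. After changing signs if needed, assume also that $\PP(\xi\le0)\ge1/2$.

Let $\eta=\E\xi^+=\E\xi^-\le1/2$. Since $\PP(\xi<-4\eta)\le1/4$, we have
\[
\PP(-4\eta\le\xi<-u/2)\ge1/8,
\]
and in particular $\eta\ge u/8$. Values in $(0,\eta/4)$ contribute at most $\eta/4$ to $\E\xi^+$, and by the variance bound so do values above $4/\eta$. The Cauchy--Schwarz inequality then gives
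\[
\PP(\eta/4\le\xi\le4/\eta)\ge\eta^2/4.
\]
Each of these two ranges is covered by $O(\ell)$ intervals whose endpoints have ratio $1+\zeta$. Hence there are $X\in[u/2,4\eta]$ and $Y\in[\eta/4,4/\eta]$ such that
\[
\PP\big(-\xi\in[X,(1+\zeta)X]\big)\ge c/\ell,\qquad
\PP\big(\xi\in[Y,(1+\zeta)Y]\big)\ge c\eta^2/\ell.
\]

Draw $X_j$ and $Y_j$, for $j\ge0$, independently from the laws of $-\xi$ and $\xi$ conditioned on these two intervals. Apply Lemma~\ref{lem:steer} with $\delta=u/(4X)$. Dropping the indices above $n$ changes the resulting sum by at most $u^3\cdot64/u\le u/4$. So for every outcome there is $J\subset\{0,\dots,n\}$ with
\[
|J|\le k:=\gamma'\log(16\eta/u)+C
\quad\text{and}\quad
\Big|\sum_{j\in J}w_jY_j-\sum_{j\le n,\ j\notin J}w_jX_j\Big|\le u/2.
\]
One fixed set $J$ must work with probability at least $2^{-n-1}$. Requiring each $\xi_j$ to fall in the interval prescribed by this $J$ gives
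\[
p_0\ge2^{-n-1}(c/\ell)^{n+1}\eta^{2k}.
\]
Put $x=\log(1/\eta)\in[0,\ell+\log8]$. Then
\[
\log(1/p_0)\le2\gamma'x(\ell-x)+O(\ell\log\ell)\le\gamma'\ell^2/2+O(\ell\log\ell).
\]
Since $\gamma'>\gamma$ was arbitrary, the lemma follows.
\end{proof}

\begin{lem}[Perturbed Expansions]\label{lem:steer}
For every $\gamma'>\gamma$ there are $\zeta\in(0,1)$ and $C$ with the following property. Let $0<X\le16Y$, and let $X_j\in[X,(1+\zeta)X]$ and $Y_j\in[Y,(1+\zeta)Y]$ for all $j\ge0$. For each $\delta\in(0,1)$ there is a set $J$ with
\[
|J|\le\gamma'\log(1/\delta)+C\quad\text{and}\quad
\Big|\sum_{j\in J}w_jY_j-\sum_{j\notin J}w_jX_j\Big|\le\delta X.
\]
\end{lem}

\begin{proof}
Fix $\delta_0<1/2$ with $\kappa(\delta_0)\le\gamma'\log(1/(2\delta_0))$. Since $\beta_1>1/2$, we can choose $0<\zeta\le(1-\alpha)\beta\delta_0$ so small that
\[
\rho_*:=\max\Big\{(1+\zeta)(1-\beta_1),\ \tfrac{16}{17}(1+\zeta)-(1-\beta_1)\Big\}<\beta_1 .
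\]
Rescale so that $X+Y=1$, and put $D_j=X_j+Y_j\in[1,1+\zeta]$. Start with $J=\emptyset$ and the remainder $\rho=\sum_jw_jX_j\le(1+\zeta)X\le\frac{16}{17}(1+\zeta)$. Adding $j$ to $J$ subtracts $w_jD_j$ from $\rho$. We say that $j$ \emph{fits} if the result is nonnegative. We must bring $\rho$ into $[0,\delta X]$.

Add the index $0$ if it fits. In either case, now $\rho\le\rho_*$. Then add $1,2,\dots$ until the first index that does not fit. Because $\rho_*<\beta_1=\sum_{j\ge1}w_j$, this adds a bounded number of indices. The following invariant now holds: $y:=\rho/(1+\zeta)$ is smaller than $w_1$ and than every $w_j$ with $j\in J\setminus\{0\}$.

While $\rho>\delta X$, apply Lemma~\ref{lem:greedy} to $y/w_1$ with precision $\delta_0$. This gives $z=\sum_{j\in J'}w_j\in[(1-\delta_0)y,y]$, whose smallest term $\tau$ satisfies $y-z<\alpha\tau$ and $\tau>\beta\delta_0y$. By the invariant, $J'$ consists of unused positive indices. Add them to $J$. The new remainder $\rho'=(1+\zeta)y-\sum_{j\in J'}w_jD_j$ satisfies
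\[
0\le\rho'\le(y-z)+\zeta y.
\]
The right side is less than $\tau$, so the invariant is preserved. It is also at most $2\delta_0\rho$. The loop therefore runs at most $\lceil\log(2/\delta)/\log(1/(2\delta_0))\rceil$ times, and each pass adds at most $\kappa(\delta_0)$ indices.
\end{proof}

\subsubsection{Staggered Coefficients}

\begin{proof}[Proof of Theorem~\ref{thm:stag}]
Let $u=C_1\max\{\Lambda^{3/2}(NT)^{-1/4},\sqrt{\Lambda/T},\Lambda/N\}$ with a large constant $C_1$. Then $\log(1/u)\le\Lambda$, and Lemma~\ref{lem:stag} gives $Q(8u)\le C\Lambda^4u^{-2}$. Both conditions of Proposition~\ref{pro:vote} hold at resolution $8u$.
\end{proof}

\begin{lem}\label{lem:stag}
For the staggered coefficients there is $C=C(\beta)$ such that the following holds. If $0<u\le1/2$, $\ell=\log(1/u)$ and $N\ge C\ell/u$, then $Q(8u)\le C\ell^4/u^2$.
\end{lem}

\begin{proof}
Fix a law as in~\eqref{eq:Q} and put $a=1-\beta$. Let $M_{t+1}=\beta M_t+a\xi_t$ be the stationary momentum of the noise, so that $\E M_t=0$ and $\E M_t^2\le1$. Extend $M$ to real times by linear interpolation. For integer $t$ and $1\le i\le N$, the variable $M_{t+i/N}$ has the law of $Z^i$.

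The ratio in~\eqref{eq:Q} is unchanged if $\xi$ is replaced by $-\xi$, so assume $\PP(M_0\le0)\ge1/2$. Let $\pi=\PP(M_0>u)$. By the Cauchy--Schwarz inequality,
\[
\E|Z^i|\le\E|M_0|=2\,\E M_0^+\le2(u+\sqrt\pi).
\]

\medskip\noindent\textbf{Case I ($\pi\le u^2$).}
Markov's inequality gives $\PP(|Z^i|\le8u)\ge1/2$ for all $i$. So the ratio at resolution $8u$ is at most $4$.

\medskip\noindent\textbf{Case II ($\pi>u^2$).}
By monotonicity it suffices to bound the ratio at resolution $u$. Jensen's inequality gives $\eta:=\E|\xi_0|\le\E|M_1|/a\le4\sqrt\pi/a$. Let $n=O(\ell)$ be the least integer with $\beta^n\le u^2/32$. Consider the events
\[
\mathcal E_1=\{u<M_0\le2/u\},\qquad
\mathcal E_2=\Big\{M_n-\beta^nM_0\le u/4,\ \ \max_{0\le t<n}|\xi_t|\le8n\eta\Big\}.
\]
They are independent, because $\mathcal E_2$ depends only on $\xi_0,\dots,\xi_{n-1}$. By the inequalities of Chebyshev and Markov, $\PP(\mathcal E_1)\ge\pi-u^2/4\ge3\pi/4$ and
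\[
\PP(\mathcal E_2)\ge\PP(M_n\le0)-\PP(\beta^n|M_0|>u/4)-1/8\ge1/4.
\]

On $\mathcal E_1\cap\mathcal E_2$, the path moves from $M_0>u$ to $M_n\le u/2$. Any value $z$ on the segment from $M_t$ to $M_{t+1}$ equals $bM_t+(1-b)\xi_t$ for some $b\in[\beta,1]$. If $|z|\le u$, the slope of that segment has absolute value
\[
a|\xi_t-M_t|=\frac ab|\xi_t-z|\le\frac a\beta(8n\eta+u)\le\nu:=C\ell\sqrt\pi.
\]
So the path stays in $[u/2,u]$ throughout a time interval of length at least $u/(2\nu)$. The hypothesis on $N$ gives $Nu\ge2\nu$. The interval therefore contains at least $Nu/(4\nu)$ points of the grid $\frac1N\mathbb Z\cap(0,n]$.

By stationarity, the expected number of grid points at which $|M|\le u$ is $nNp$. Hence
\[
p\ge\frac{3\pi}{16}\cdot\frac u{4\nu n}\ge\frac{c\,u\sqrt\pi}{\ell^2}.
\]
Also $p_+\le2\pi$, because $M_{i/N}>u$ implies $\max\{M_0,M_1\}>u$. Using $\sqrt\pi>u$, the ratio is at most $1/p+2\pi/p^2\le C\ell^4/u^2$.
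\end{proof}

\end{document}
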